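# Integrated functional depths of diverging order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $J$th order $k$th moment integrated depth aggregates the halfspace depths of the $J$-variate cross-sections of a curve. We study it as $J\to\infty$, with $k$ fixed and finite. Let $\gamma$ be the law of a continuous Gaussian process with non-degenerate marginals, and let $P$ have a positive continuous $\gamma$-density that satisfies a growth bound. The depth of a random curve tends to zero, but the ratio of its depths with respect to $P$ and $\gamma$ converges in probability to an explicit positive limit. If two such laws follow a functional logistic model, the ratio of their depths converges to the likelihood ratio. When $J$ grows slowly with the sample size, the prior-weighted maximum depth classifier then attains the Bayes risk, with no symmetry or unimodality required. Under equal priors it also does so in every location model generated by a scale mixture of $\gamma$, including those with zero Bayes risk. In contrast, depth ranks with respect to $P$ lose all power against alternatives that are absolutely continuous with respect to $\gamma$.

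*Keywords:* Bayes risk; Cramér transform; functional data analysis; Gaussian measures; halfspace depth; integrated depths

## 1. Introduction

In this paper, we identify what integrated depths measure when their order is large, and we use the answer to prove optimality results for depth based classification of curves.

The halfspace depth of Tukey [21] can be defined in any linear space, but in infinite dimensions it vanishes at almost every observation in standard models (Dutta, Ghosh and Chaudhuri [8], Kuelbs and Zinn [12], Chakraborty and Chaudhuri [5]). One remedy is to restrict the admissible directions, as in Yeon, Dai and López-Pintado [23]. An older one is to average finite-dimensional depths over time (Fraiman and Muniz [9]). Nagy, Gijbels and Hlubinka [16] averaged over $J$-tuples of time points in order to capture shape. Nagy, Helander, Van Bever, Viitasaari and Ilmonen [17] added a moment parameter $k$ and developed the sample asymptotics of the resulting depths $FD_J^k$ for fixed $J$. In most of their data examples, maximum depth classification improves as $J$ increases. They left the consistency of these classifiers open.

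There are two reasons to doubt consistency. As $J$ grows, the degeneracy of the halfspace depth returns. Moreover, a depth is not a density. The classical optimality theorem for maximum depth classifiers in $\mathbb R^d$, due to Ghosh and Chaudhuri [10], concerns unimodal elliptical distributions that differ in location and have equal priors. Li, Cuesta-Albertos and Liu [13] covered further elliptical models by learning a separating curve in the depth-depth plot. For functional data, Mosler and Mozharovskyi [14] obtained optimality in Gaussian settings for a procedure that first reduces the curves to vectors. Optimal functional classifiers not based on depth are studied by Delaigle and Hall [7], Dai, Müller and Yao [6], and Berrendero, Cuevas and Torrecilla [2].

We show that, for laws with a suitable continuous density with respect to a common Gaussian measure, the degeneracy is confined to a factor that does not depend on the law. What remains is a renormalized exponential of the Cramér transform. Consequently, with $J$ growing slowly, the prior-weighted maximum depth rule is asymptotically Bayes for all pairs of such laws that follow a functional logistic model. The finite-dimensional analogue of this statement is false. We also prove a functional version of the theorem of Ghosh and Chaudhuri, for scale mixtures of Gaussian processes and equal priors. It needs no moments and covers the perfect classification regime of [7].

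Comparisons of the halfspace depth with the Cramér transform are known for log-concave measures; see Brazitikos and Chasapis [4], and Pafis [18] for uniform measures on convex bodies. They hold up to factors that grow with the dimension, whereas classification requires a relative error tending to zero. Our treatment of a single $J$-tuple is in the spirit of the exact tail asymptotics of Bahadur and Rao [1]. The main difficulty is the integration over time. The integral favours those $J$-tuples at which the curve happens to look unusually central, so one cannot argue with a typical tuple. We control this selection effect through a log-concavity property (Lemma 1), which requires neither a Markov property nor smoothness of the paths.

Section 2 gives a motivating example. Section 3 states the limit theorems, and Section 4 applies them to classification. Section 5 discusses limitations and open questions. All proofs are in the Appendix.

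## 2. Motivating example

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. For large $a$ and $\theta=(\log a)/a$, consider two equally likely classes in which a variable $\xi$ has the densities
$$
p_0(z)=\frac{a\varphi(z)+\varphi(z-a)}{a+1},\qquad
p_1(z)=\frac{\varphi(z-\theta)+\varphi(z-a-\theta)}2 .
$$
The ratio $p_1/p_0$ is proportional to $e^{\theta z}$, so this is a logistic model. As $a\to\infty$, its Bayes risk $\frac12\int\min\{p_0,p_1\}$ tends to $1/4$.

Maximum halfspace depth does worse. Near $a$ it selects class 1. Near the origin, the two depths tend to $\min\{\Phi,\bar\Phi\}$ and $\Phi/2$, so class 1 is selected where $\Phi(z)>2/3$. The risk therefore tends to $1/3$.

Suppose now that we observe the curve
$$
X(s)=s\xi+W^\circ(s),\qquad s\in[0,1],
$$
where $W^\circ$ is an independent Brownian bridge. The bridge carries no information about the class, and $X(1)=\xi$ is sufficient. Nevertheless, Theorem 5 shows that the maximum depth rule of diverging order attains the Bayes risk for every $a>1$. For large $a$, the depth of the noisy curve thus classifies better than the depth of the sufficient statistic.

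## 3. Depths of diverging order

Let $\mathcal C=C([0,1])$, with the uniform norm $\|\cdot\|$. We call $t=(t_1,\dots,t_J)\in[0,1]^J$ a *design* and write $x(t)=(x(t_1),\dots,x(t_J))^\top$. For a random element $X\sim P$ of $\mathcal C$, let $P_t$ be the law of $X(t)$. The halfspace depth of a cross-section is
$$
D(x(t);P_t)=\inf_{c\in\mathbb R^J\setminus\{0\}}\mathbb P\big(c^\top X(t)\ge c^\top x(t)\big),
$$
and the depth introduced in [17] is
$$
FD_J^k(x;P)=\Big(\int_{[0,1]^J}\big(D(x(t);P_t)+\tfrac12\big)^k\,dt\Big)^{1/k}-\tfrac12 .
$$
Throughout, $k$ is fixed and $1\le|k|<\infty$.

Fix a centred Gaussian process $G$ with continuous paths, law $\gamma$ and covariance function $K$. We always assume that

**(N)** for every $J$, the matrix $\Sigma_t=(K(t_i,t_j))_{i,j}$ is non-singular for almost all $t\in[0,1]^J$.

Examples are Brownian motion, its fractional and integrated versions, and continuous stationary processes with a spectral density, including those with analytic paths.

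Let $H\subset\mathcal C$ be the reproducing kernel Hilbert space of $K$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. For $h=\sum c_iK(\cdot,s_i)$ and $x\in\mathcal C$, put $\langle h,x\rangle=\sum c_ix(s_i)$. By continuity in $L^2(\gamma)$, this defines a variable $\langle h,G\rangle\sim N(0,|h|^2)$ for every $h\in H$. Set $|m|=\infty$ for $m\in\mathcal C\setminus H$.

**Definition 1.** The class $\mathcal P_\gamma$ consists of the probability measures $P$ that have a continuous $\gamma$-density $\rho:\mathcal C\to(0,\infty)$ with
$$
\sup_{x\in\mathcal C}\rho(x)e^{-\varepsilon\|x\|^2}<\infty\quad\text{for every }\varepsilon>0 .
$$
The *relative depth* of $x\in\mathcal C$ with respect to $P\in\mathcal P_\gamma$ is
$$
R(x;P)=\inf_{h\in H}e^{|h|^2/2}\,\mathbb E\rho(x+h+G)=\inf_{h\in H}\mathbb E\big[e^{\langle h,G\rangle}\rho(x+G)\big].\tag{3.1}
$$

The two expressions agree by the Cameron–Martin formula. Taking $h=0$ shows that $R<\infty$. If $\mathcal K$ is a symmetric compact set with $\gamma(\mathcal K)>0$, then $R(x;P)\ge\gamma(\mathcal K)\min_{x+\mathcal K}\rho>0$. Clearly $R(\cdot;\gamma)=1$.

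The class $\mathcal P_\gamma$ is convex and contains skewed and multimodal laws. For Wiener measure it contains both laws of Section 2. By the formulas of Girsanov and Itô, it also contains every diffusion $dX=f(s,X)\,ds+dW$ started at zero whose drift is bounded and has bounded continuous first derivatives.

### 3.1. Limits of depth ratios

**Theorem 1.** *Let $P\in\mathcal P_\gamma$, and let the law of $X$ be absolutely continuous with respect to $\gamma$. Then, as $J\to\infty$,*
$$
\frac{FD_J^k(X;P)}{FD_J^k(X;\gamma)}\longrightarrow R(X;P)\quad\text{in probability.}
$$

The proof shows that both depths tend to zero exponentially fast. The limit of their ratio does not depend on $k$. For $x\in H$, substituting $\theta=x+h$ in (3.1) gives
$$
R(x;P)=\exp\big(|x|^2/2-\Lambda_P^*(x)\big),\qquad
\Lambda_P^*(x)=\sup_{\theta\in H}\Big\{\langle\theta,x\rangle-\log\int e^{\langle\theta,z\rangle}P(dz)\Big\}.
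$$
Thus $R$ extends the exponentiated difference of two Cramér transforms from $H$ to the sample paths, which lie outside $H$. In two important cases it is tied to the likelihood.

**Corollary 2.** *Let $\alpha\in\mathbb R$, and let $\ell$ be a continuous linear functional on $\mathcal C$.*

(i) *If $P_0,P_1\in\mathcal P_\gamma$ have densities with $\rho_1=e^{\alpha+\ell}\rho_0$, then, for $X$ as in Theorem 1,*
$$
\frac{FD_J^k(X;P_1)}{FD_J^k(X;P_0)}\longrightarrow\frac{dP_1}{dP_0}(X)\quad\text{in probability.}
$$

(ii) *If $P$ has the $\gamma$-density $\rho=e^{\alpha+\ell-A/2}$, where $A$ is a continuous non-negative quadratic form on $\mathcal C$, then $R(x;P)=\rho(x)\,\mathbb Ee^{-A(G)/2}$.*

A shift of $\gamma$ need not have a continuous density, and it may be singular. The next result covers all shifts.

**Theorem 3.** *For $m\in\mathcal C$, let $\gamma_m$ be the law of $m+G$. Then, in probability as $J\to\infty$,*
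$$
\frac{FD_J^k(G;\gamma_m)}{FD_J^k(G;\gamma)}\longrightarrow
\begin{cases}\exp(\langle m,G\rangle-|m|^2/2)&\text{if }m\in H,\\ 0&\text{if }m\notin H.\end{cases}
$$

### 3.2. Depth ranks

The preceding results compare one curve with two distributions. Outlier detection compares several curves with one distribution, and there a diverging order is harmful.

**Theorem 4.** *Let $P\in\mathcal P_\gamma$, and let $Q$ be a probability measure that is absolutely continuous with respect to $\gamma$. Then, as $J\to\infty$,*
$$
\sup_{c\in\mathbb R}\Big|Q\{x:FD_J^k(x;P)\le c\}-P\{x:FD_J^k(x;P)\le c\}\Big|\longrightarrow0 .
$$

Whatever thresholds are used, curves from $Q$ are asymptotically flagged no more often than curves from $P$.

## 4. Depth based classification

Consider two classes with laws $P_0,P_1$ and known priors $\pi_0,\pi_1>0$. Let $P_{0,n},P_{1,n}$ be the empirical measures of random samples of size at least $n$ from these laws. A new, independent curve $X$ is assigned to class 1 if
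$$
\pi_1FD_{J_n}^k(X;P_{1,n})>\pi_0FD_{J_n}^k(X;P_{0,n}),\tag{4.1}
$$
and to class 0 otherwise. For equal priors, this is the maximum depth rule of [17] with $k$ fixed; the handling of ties will be immaterial. Write $e_n$ for its misclassification probability and $e^*$ for the Bayes risk. We assume that
$$
J_n\to\infty,\qquad \limsup_{n\to\infty}J_n/\log n<1.\tag{4.2}
$$

### 4.1. Logistic models

In the functional logistic model (see Müller and Stadtmüller [15]), the logarithm of $dP_1/dP_0$ is an affine function of the curve. We also allow a bounded departure from this model.

**Theorem 5.** *Let $P_0,P_1\in\mathcal P_\gamma$ have densities $\rho_0,\rho_1$. Suppose that*
$$
\sup_{x\in\mathcal C}\Big|\log\frac{\rho_1(x)}{\rho_0(x)}-\alpha-\ell(x)\Big|\le\varepsilon
$$
*for some $\varepsilon\ge0$, $\alpha\in\mathbb R$ and continuous linear functional $\ell$. Under (4.2), $\limsup_n e_n\le e^*+\varepsilon$. In particular, $e_n\to e^*$ in the logistic model.*

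The rule uses no knowledge of $\gamma$, $\alpha$ or $\ell$, and it inverts no covariance operator.

Some restriction on the pair is necessary. Let $\gamma$ be Wiener measure, and let $P$ be the law of the Ornstein–Uhlenbeck process $dX=-\theta X\,ds+dW$ with $X(0)=0$ and $\theta>0$. Then $\rho=e^{\theta/2-A/2}$ with $A(x)=\theta x(1)^2+\theta^2\int x^2$, and Corollary 2(ii) gives $R(x;P)=e^{-A(x)/2}<1$ for $x\ne0$. With equal priors, the limiting rule always selects Brownian motion and has risk $1/2$. For the Gaussian laws in Corollary 2(ii), however, depth ratios miss the likelihood ratio only by a constant. A suitable line through the origin of the depth-depth plot then recovers the Bayes rule in the limit.

### 4.2. Elliptical location models

**Theorem 6.** *Let $S>0$ be any random variable independent of $G$, let $m_0,m_1\in\mathcal C$, and let $P_i$ be the law of $m_i+SG$. If $\pi_0=\pi_1$ and (4.2) holds, then*
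$$
e_n\longrightarrow e^*=\mathbb E\,\bar\Phi\Big(\frac{|m_1-m_0|}{2S}\Big).
$$
*In particular, $e_n\to0$ if $m_1-m_0\notin H$.*

The theorem covers Gaussian, Student and Cauchy processes.

A bounded order does not suffice, even when the laws are known. For Brownian motion and $m(s)=\sqrt s$, the pair $(\gamma,\gamma_m)$ has Bayes risk zero. For fixed $J$, both depths are continuous on $\mathcal C$, and $FD_J^k(m;\gamma_m)=1/2>FD_J^k(m;\gamma)$. A neighbourhood of $m$, which has positive Wiener measure, is therefore assigned to $\gamma_m$.

## 5. Discussion and future prospects

In the models considered here, the two main uses of integrated depths call for different orders. Classification benefits from a diverging order, while ranking against absolutely continuous alternatives requires a bounded one.

Our results are asymptotic, give no rates, and concern exactly evaluated integrals. Condition (4.2) ensures that the sampling error is smaller than the exponentially small depths. We do not know whether it is sharp. The infimal case $k=-\infty$ and data-driven choices of $k$ are not covered.

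Gaussianity of the reference measure is used essentially in Lemma 1. It remains open whether Corollary 2(i) holds for processes with infinitely many independent non-Gaussian scores, or for diffusions with state-dependent volatility.

## Appendix

### A.1. Preliminaries

Positive constants $c,C$ do not depend on $J$ and may change from line to line. We use the following facts from Bogachev [3].

- Closed balls of $H$ are compact in $\mathcal C$.
- $\mathbb Ee^{\varepsilon\|G\|^2}<\infty$ for some $\varepsilon>0$ (Fernique's theorem).
- For any orthonormal basis $(e_i)$ of $H$, the series $\sum\langle e_i,G\rangle e_i$ converges to $G$ in $\mathcal C$ almost surely.
- $\mathbb Ef(G+h)=\mathbb E[f(G)e^{\langle h,G\rangle-|h|^2/2}]$ for $h\in H$ and $f\ge0$ (the Cameron–Martin formula).

We also use that $e^{r^2/2}\bar\Phi(r)$ is decreasing, is at most $1/r$ for $r>0$, and is asymptotic to $1/(\sqrt{2\pi}\,r)$ as $r\to\infty$.

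Put $\Gamma(d)=((1+2d)^k-1)/(2k)$. Then $\Gamma(0)=0$, $\Gamma'(0)=1$, and $c\le\Gamma'\le C$ on $[0,1]$. Moreover,
$$
\Gamma\big(FD_J^k(x;P)\big)=I_J(x;P):=\int\Gamma\big(D(x(t);P_t)\big)\,dt .
$$
Hence $FD_J^k$ and $I_J$ induce the same ordering, and their ratio tends to one when $I_J\to0$.

By (N), we may restrict attention to designs with non-singular $\Sigma_t$. Let $H_t$ be the span of the functions $K(\cdot,t_j)$, and let $\Pi_tx$ be the element of $H_t$ that agrees with $x$ at $t_1,\dots,t_J$. On $H$, the map $\Pi_t$ is the orthogonal projection onto $H_t$. Also $\Pi_tG=\mathbb E[G\mid G(t)]$. Put
$$
r_t(x)=|\Pi_tx|=\big(x(t)^\top\Sigma_t^{-1}x(t)\big)^{1/2},\qquad \Delta(t)=\max_{s\in[0,1]}\min_j|s-t_j| .
$$
Then $D(x(t);\gamma_t)=\bar\Phi(r_t(x))$ and $r_t(G)^2\sim\chi_J^2$. The functions $K(\cdot,s)$ span a dense subspace of $H$ and depend continuously on $s$. Therefore $\Pi_th\to h$ in $H$ as $\Delta(t)\to0$, for each $h\in H$.

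Let $\mu$ be a probability measure on $(0,b]$, where either $b<1$, or $b=1$ and $\mu=\delta_1$. Only Theorem 6 needs $\mu\neq\delta_1$. Define
$$
w(x;t,\beta)=e^{-\beta r_t(x)^2/2},\qquad Z_J(x)=\iint w(x;t,\beta)\,dt\,\mu(d\beta).
$$
The function $Z_J$ is even, continuous, and bounded away from zero on bounded subsets of $\mathcal C$. The variable $\int r_t(G)^2dt$ has mean $J$ and variance at most $2J$. By Jensen's inequality,
$$
Z_J(G)\ge\exp\big(-J/2-O_P(\sqrt J)\big).\tag{A.1}
$$

Fix $m\in\mathcal C$, taking $m=0$ when no shift is involved, and put $c_0=e^{-5}$. Call $t$ *regular* for $x$ if both $r_t(x)^2$ and $r_t(x-m)^2$ are at least $c_0J$. A non-central chi-squared variable is stochastically larger than the central one, and Chernoff's bound gives $\mathbb P(\chi_J^2<c_0J)\le(ec_0)^{J/2}=e^{-2J}$. By Fubini's theorem and (A.1),
$$
\sqrt J\,\mathrm{Leb}\{t\text{ not regular for }G\}/Z_J(G)\longrightarrow0\quad\text{in probability.}\tag{A.2}
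$$

### A.2. The designs that carry the integral

Let $(X,T,B)$ have the joint law
$$
\mathbb P_J(dx,dt,d\beta)=\gamma(dx)\,\frac{w(x;t,\beta)}{Z_J(x)}\,dt\,\mu(d\beta),
$$
with expectation $\mathbb E_J$. Thus $X\sim\gamma$ for every $J$, and the design $T$ is chosen after seeing the curve. Put $v(\beta)=1/(\beta+1-b)$. Then $Bv(B)\le1$ and $v(B)\le C$.

We need two published results. By Prékopa [19], marginals of log-concave functions are log-concave. By the symmetric case of the inequality of Hargé [11], if $\nu$ is a centred Gaussian measure on $\mathbb R^J$, $f$ is even and log-concave, and $F\ge0$ is convex, then
$$
\int Ff\,d\nu\le\int F\,d\nu\int f\,d\nu .
$$

**Lemma 1.** *For almost every $(t,\beta)$ and every convex $F:H_t\to[0,\infty)$,*
$$
\mathbb E_J\big[F(\Pi_TX)\mid T=t,B=\beta\big]\le\mathbb EF\big(\sqrt{v(\beta)}\,\Pi_tG\big).
$$
*In particular, for $h\in H_T$ depending only on $(T,B)$,*
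$$
\mathbb E_J\big[e^{\langle h,X\rangle}\mid T,B\big]\le e^{v(B)|h|^2/2},\qquad
\mathbb E_J\big[\langle h,X\rangle^2\mid T,B\big]\le C|h|^2.\tag{A.3}
$$

*Proof.* The conditional law of $X$ has a $\gamma$-density proportional to $w(\cdot;t,\beta)/Z_J$. For $h\in H$,
$$
e^{b|h|^2/2}Z_J(h)=\iint\exp\Big(\frac{b|h|^2-\beta'|\Pi_{t'}h|^2}{2}\Big)dt'\,\mu(d\beta').
$$
Each exponent is a non-negative quadratic form in $h$, hence convex. By Hölder's inequality, the integral is log-convex. Put $\chi_M(x)=(1-\|x\|/M)_+$. It follows that
$$
f_M(h)=\chi_M(h)\,e^{-b|h|^2/2}/Z_J(h)
$$
is even and log-concave on $H$.

Choose an orthonormal basis of $H$ whose first $J$ elements span $H_t$. For $N>J$, let $G_N=\sum_{i\le N}\langle e_i,G\rangle e_i$, so that $\Pi_tG_N=\Pi_tG$. Consider the weight
$$
W_{M,N}=w(G;t,\beta)\,\chi_M(G_N)/Z_J(G_N).
$$
Under $W_{M,N}\,d\mathbb P$, the Lebesgue density of $\Pi_tG$ at $y\in H_t$ is proportional to
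$$
e^{-|y|^2/(2v(\beta))}\int_{\mathbb R^{N-J}}f_M\Big(y+\sum_{i=J+1}^N\eta_ie_i\Big)\,e^{-(1-b)\sum_i\eta_i^2/2}\,d\eta .
$$
The integral is even in $y$, and it is log-concave by Prékopa's theorem. Hargé's inequality yields
$$
\mathbb E\big[F(\Pi_tG)W_{M,N}\big]\le\mathbb EF\big(\sqrt{v(\beta)}\,\Pi_tG\big)\;\mathbb EW_{M,N}.
$$
The function $\chi_M/Z_J$ is bounded and continuous on $\mathcal C$. Let $N\to\infty$, using Fatou's lemma on the left and bounded convergence on the right. Then let $M\to\infty$, using monotone convergence. This proves the first claim. The bounds (A.3) follow because $\langle h,X\rangle=\langle h,\Pi_TX\rangle$ for $h\in H_T$. ∎

**Lemma 2.** *As $J\to\infty$, the following hold under $\mathbb P_J$.*

(i) *With probability tending to one, $T$ is regular for $X$ and $r_T(X)^2\le2J$.*

(ii) *$\Delta(T)\to0$ in probability.*

(iii) *$\|\Pi_TX-X\|\to0$ in probability.*

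*Proof.* (i) Regularity follows from (A.2), since $w\le1$. Given $X$, the density of $T$ is a decreasing function of $r_t(X)$. Hence
$$
\mathbb P_J(r_T(X)^2>2J\mid X)\le\mathrm{Leb}\{t:r_t(X)^2>2J\}.
$$
The right-hand side has expectation $\mathbb P(\chi^2_J>2J)\to0$.

(ii) Fix an interval $U\subset[0,1]$ of length $a>0$. Let $E_0$ be the set of designs with no point in $U$, and let $E_j$ be the set of those whose only point in $U$ is $t_j$. It suffices to prove $\mathbb P_J(T\in E_0)\to0$. The sets $E_1,\dots,E_J$ are disjoint and the coordinates of $T$ are exchangeable, so $\mathbb P_J(T\in E_J)\le1/J$.

Write $t=(t',t_J)$. Let $u_t$ be a unit vector of $H_t$ orthogonal to $H_{t'}$, and put $z_t=\langle u_t,X\rangle$. Then
$$
w(X;t,\beta)\le w(X;t',\beta)=w(X;t,\beta)\,e^{\beta z_t^2/2}\le1 .
$$
Since $w(X;t',\beta)$ does not involve $t_J$, we obtain
$$
a\int_{E_0}w(X;t,\beta)\,dt\le\int_{E_J}w(X;t',\beta)\,dt
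\le\int_{E_J}w(X;t,\beta)\,e^{\beta z_t^2/2}\,\mathbb I[z_t^2\le4J]\,dt+\mathrm{Leb}\{t:z_t^2>4J\}.
$$
Integrate with respect to $\mu$ and divide by $Z_J(X)$. The left-hand side becomes $a\,\mathbb P_J(T\in E_0\mid X)$.

For fixed $t$, the variable $z_t$ is standard normal. Thus $\mathrm{Leb}\{t:z_t^2>4J\}$ has expectation at most $2e^{-2J}$, and by (A.1) its contribution vanishes in probability.

For the other term, completing the square gives
$$
e^{\beta z^2/2}\,\mathbb I[z^2\le4J]\le\int_{|\lambda|\le2\sqrt J+1}e^{\lambda\sqrt\beta z-\lambda^2/2}\,d\lambda .
$$
At $(z,\beta)=(z_T,B)$, the right-hand side has conditional expectation at most $4\sqrt J+2$ given $(T,B)$, by (A.3) and $Bv(B)\le1$. The contribution of this term therefore has expectation at most $(4\sqrt J+2)/J\to0$. This proves (ii).

(iii) Let $\omega_\delta$ denote the modulus of continuity, which is a seminorm on $\mathcal C$. The curves $X$ and $\Pi_TX$ agree at the design points. On $\{\Delta(T)\le\delta\}$ we thus have
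$$
\|\Pi_TX-X\|\le\omega_\delta(\Pi_TX)+\omega_\delta(X).
$$
By Lemma 1 and Jensen's inequality for $\Pi_tG=\mathbb E[G\mid G(t)]$, the right-hand side has expectation at most $C\,\mathbb E\omega_\delta(G)$. This tends to zero with $\delta$, and (iii) follows from (ii). ∎

### A.3. Proofs of Theorem 1 and Corollary 2

*Part I: A single design*

**Lemma 3.** *Let $P\in\mathcal P_\gamma$ and $q_t(x)=D(x(t);P_t)/\bar\Phi(r_t(x))$.*

(i) *For each $\varepsilon>0$ there is $C_\varepsilon$ such that $q_t(x)\le C_\varepsilon e^{\varepsilon\|\Pi_tx\|^2}$ for all $x$ and all designs of any size.*

(ii) *Fix $x\in\mathcal C$. If designs $t^n$ satisfy $\Delta(t^n)\to0$, $\|\Pi_{t^n}x-x\|\to0$ and $r_{t^n}(x)\to\infty$, then $q_{t^n}(x)\to R(x;P)$.*

*Proof.* Write $y=\Pi_tx$ and $r=|y|$. To a unit vector $u\in H_t$ associate
$$
a=\langle u,y\rangle,\qquad h=au-y,\qquad p(u)=P\{z:\langle u,z\rangle\ge a\}.
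$$
Then $h\perp u$, $|h|^2=r^2-a^2$, and $D(x(t);P_t)=\inf_up(u)$.

Let $O_a$ be independent of $G$ and distributed as $\zeta-a$ given $\zeta\ge a$, where $\zeta$ is standard normal. Since $\langle u,G\rangle$ is independent of $G-\langle u,G\rangle u$,
$$
p(u)=\bar\Phi(a)\,\mathbb E\rho(y+h+V),\qquad V=G+(O_a-\langle u,G\rangle)u.\tag{A.4}
$$
For $a\ge0$, log-concavity of $\bar\Phi$ shows that $O_a$ is stochastically smaller than $|\zeta|$. Also $\|u\|\le C$. By Fernique's theorem, there is $\varepsilon_0>0$ such that
$$
\mathbb Ee^{\varepsilon_0\|V\|^2}\le C\quad\text{for all $u$ and all }a\ge0.\tag{A.5}
$$
To get (i), choose $u$ with $y=ru$, so that $h=0$, and apply (A.4), (A.5) and the growth bound on $\rho$.

For (ii), let $y_n$ and $r_n$ correspond to $t^n$, and put $\Psi(h)=e^{|h|^2/2}\mathbb E\rho(x+h+G)$. This function is continuous on $H$.

*Bounded $h$.* Suppose that unit vectors $u_n\in H_{t^n}$ have $a_n\ge0$ and $\sup_n|h_n|<\infty$. Then $a_n/r_n\to1$, and so
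$$
\bar\Phi(a_n)/\bar\Phi(r_n)=e^{|h_n|^2/2}(1+o(1)).
$$
Further, $\|u_n\|=\|y_n+h_n\|/a_n\to0$, so $V_n\to G$ in probability. The sequence $(h_n)$ is relatively compact in $\mathcal C$. Along any subsequence on which it converges, $\mathbb E\rho(y_n+h_n+V_n)$ and $\mathbb E\rho(x+h_n+G)$ have the same limit. Indeed, $\rho$ is continuous, and (A.5) gives uniform integrability. Hence
$$
p(u_n)/\bar\Phi(r_n)-\Psi(h_n)\longrightarrow0.\tag{A.6}
$$

*Upper bound.* Given $g\in H$, put $g_n=\Pi_{t^n}g$ and $u_n=(y_n+g_n)/|y_n+g_n|$. Then $a_n>0$ for large $n$, and $h_n=g_n-\langle u_n,g\rangle u_n$. Since $|u_n|=1$ and $\|u_n\|\to0$, the sequence $u_n$ tends to zero weakly in $H$. Thus $h_n\to g$ in $H$, and (A.6) gives $\limsup q_{t^n}(x)\le\Psi(g)$. As $g$ is arbitrary, $\limsup q_{t^n}(x)\le R(x;P)$.

*Lower bound.* Fix a symmetric compact set $\mathcal K$ with $\gamma(\mathcal K)\ge0.9$. If $a<0$, then $p(u)\ge0.45\min_{\mathcal K}\rho$, whereas $\bar\Phi(r_n)\to0$.

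If $a\ge0$, let $d$ be the multiple of $-h$ that has norm $(|h|-1)_+$. Then $|h+d|\le1$ and $d\perp u$. By the Cameron–Martin formula,
$$
\mathbb E\rho(y_n+h+V)=\mathbb E\big[\rho(y_n+h+d+V)\,e^{-\langle d,G\rangle-|d|^2/2}\big].
$$
By symmetry, the event
$$
\{G\in\mathcal K,\ |\langle u,G\rangle|\le2,\ O_a\le2,\ \langle d,G\rangle\le0\}
$$
has probability at least $0.4$. On this event, the argument of $\rho$ lies in the compact set
$$
\{x,y_1,y_2,\dots\}+\mathcal K+\{g\in H:|g|\le5\},
$$
on which $\rho$ is bounded away from zero. Since $\bar\Phi(a)\ge\bar\Phi(r_n)e^{|h|^2/2}$, it follows that
$$
p(u)/\bar\Phi(r_n)\ge c\,e^{(|h|^2-|d|^2)/2}\ge c\,e^{|h|-1},
$$
with $c$ independent of $n$ and $u$.

Now choose $u_n$ with $p(u_n)/\bar\Phi(r_n)\le q_{t^n}(x)+1/n$. These ratios are bounded, so $a_n\ge0$ eventually and $|h_n|$ is bounded. By (A.6), $\liminf q_{t^n}(x)\ge\inf\Psi=R(x;P)$. ∎

*Part II: Integration over designs*

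By absolute continuity, we may assume $X\sim\gamma$. Take $\mu=\delta_1$, write $r_t=r_t(X)$, and put
$$
\kappa_t=\min\big\{\sqrt J\,e^{r_t^2/2}\bar\Phi(r_t),\ c_0^{-1/2}\big\},\qquad
\bar\kappa_J=\mathbb E_J[\kappa_T\mid X],\qquad
\tilde q_t=\frac{\Gamma(D(X(t);P_t))}{\bar\Phi(r_t)} .
$$
For regular designs, the minimum is attained by its first term. By Lemma 2(i), $c\le\bar\kappa_J\le C$ with probability tending to one. By (A.2),
$$
\sqrt J\,I_J(X;P)/Z_J(X)=\mathbb E_J\big[\kappa_T\,\tilde q_T\,\mathbb I[T\text{ regular}]\mid X\big]+o_P(1).\tag{A.7}
$$

Put $d_t=\Delta(t)+\|\Pi_tX-X\|+1/r_t$. By Lemma 3(ii) and $\Gamma'(0)=1$, for each value of $X$ and each $\eta>0$ there is $\delta>0$ such that $d_t\le\delta$ implies $|\tilde q_t-R(X;P)|\le\eta$. By Lemma 2, every subsequence of orders has a further subsequence along which, almost surely, $\mathbb P_J(d_T>\delta\mid X)\to0$ for all rational $\delta>0$. Therefore
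$$
\mathbb P_J\big(|\tilde q_T-R(X;P)|>\eta\mid X\big)\to0\quad\text{in probability.}
$$
By Lemma 3(i), Lemma 1 and Jensen's inequality, for small $\varepsilon$,
$$
\sup_J\mathbb E_J\tilde q_T^{\,2}\le C\,\mathbb Ee^{2\varepsilon\|G\|^2}<\infty .
$$
The conditional Cauchy–Schwarz inequality now turns (A.7) into
$$
\sqrt J\,I_J(X;P)/Z_J(X)=\bar\kappa_J\,R(X;P)+o_P(1).\tag{A.8}
$$
Neither $Z_J$ nor $\bar\kappa_J$ depends on $P$. Since $\mathbb EZ_J(G)=2^{-J/2}$, we have $I_J(X;P)\to0$, and we may replace $I_J$ by $FD_J^k$. Dividing (A.8) by its version for $P=\gamma$ proves Theorem 1. ∎

*Part III: The corollary*

For each continuous linear functional $\ell$ there is $h_\ell\in H$ with $\ell(G)=\langle h_\ell,G\rangle$ almost surely. In case (i),
$$
R(x;P_1)=e^{\alpha+\ell(x)}\inf_h\mathbb E\big[e^{\langle h+h_\ell,G\rangle}\rho_0(x+G)\big]=e^{\alpha+\ell(x)}R(x;P_0),\tag{A.9}
$$
and Theorem 1 applies. In case (ii), $\rho(x+G)=\rho(x)e^{\ell_x(G)-A(G)/2}$ for a continuous linear functional $\ell_x$, which is absorbed into $h$ in the same way. By symmetry, $\mathbb Ee^{\langle h,G\rangle-A(G)/2}$ is smallest at $h=0$. ∎

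### A.4. Proof of Theorem 3

Put $m_t=\Pi_tm$ and $L_t=\langle m_t,X\rangle-|m_t|^2/2$, so that
$$
r_t(X-m)^2=r_t(X)^2-2L_t .
$$
The next lemma allows a general $\mu$.

**Lemma 4.** *The following hold under $\mathbb P_J$, with all limits in probability.*

(i) *If $m\in H$ and $L=\langle m,X\rangle-|m|^2/2$, then $L_T-L\to0$, and $\sup_J\mathbb E_Je^{\lambda|L_T|}<\infty$ for all $\lambda>0$.*

(ii) *If $m\notin H$, then $L_T\to-\infty$ and $\mathbb E_J[(e^{BL_T}-1)_+/B\mid X]\to0$. If moreover $\mu=\delta_1$, then $\mathbb E_J[e^{L_T}\mid X]\to0$.*

*Proof.* (i) For $h=\sum c_iK(\cdot,s_i)$,
$$
\langle m_T,X\rangle-\langle m,X\rangle=\langle\Pi_T(m-h),X\rangle+\sum_ic_i(\Pi_TX-X)(s_i)+\langle h-m,X\rangle .
$$
The middle term vanishes by Lemma 2(iii). By (A.3) and $X\sim\gamma$, the other two have second moments at most $C|m-h|^2$, which can be made arbitrarily small. Also $|m_T|\to|m|$ by Lemma 2(ii). The exponential moments are bounded by (A.3), since $|m_T|\le|m|$.

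(ii) A function $m$ belongs to $H$ if and only if $|\sum c_im(s_i)|\le C|\sum c_iK(\cdot,s_i)|$ for some $C$ and all finite sums. By continuity and (N), it suffices to test this on non-singular designs. Since $m\notin H$, there are designs $s$ for which
$$
h=\Pi_sm=\sum c_iK(\cdot,s_i)
$$
has arbitrarily large norm. Note that $\sum c_im(s_i)=|h|^2$.

Fix such an $h$. Define $h_T\in H_T$ by replacing each $s_i$ with a nearest point of $T$. As $\Delta(T)\to0$, we have $|h_T|\to|h|$ and $\langle h_T,m_T\rangle\to|h|^2$. Hence $|m_T|\ge|h|-o_P(1)$, and so $|m_T|\to\infty$. By (A.3), $\langle m_T,X\rangle=O_P(|m_T|)$. This gives $L_T\to-\infty$.

Suppose that $b<1$. Put $\eta=(1-b)/2$ and $\lambda=B+\eta$. Then $(e^{BL_T}-1)_+/B\le e^{\lambda L_T}/\eta$. Since $v(B)=1/(\lambda+\eta)$, (A.3) gives
$$
\mathbb E_J[e^{\lambda L_T}\mid T,B]\le\exp\Big(-\frac{\lambda\eta\,|m_T|^2}{2(\lambda+\eta)}\Big)\le e^{-\eta|m_T|^2/4}.
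$$
The claim follows by bounded convergence.

Suppose now that $\mu=\delta_1$. With $g=m_T-h_T$,
$$
L_T=\big(\langle g,X\rangle-|g|^2/2\big)+\big(\langle h_T,X\rangle-\langle h_T,m_T\rangle+|h_T|^2/2\big).
$$
For small $\delta$, the second bracket is at most $\langle h,X\rangle-|h|^2/2+1$ whenever $\Delta(T)\le\delta$ and $\omega_\delta(X)\sum|c_i|\le1/2$. The latter event has probability tending to one as $\delta\to0$, and on it
$$
\mathbb E_J[e^{L_T}\mid X]\le e^{\langle h,X\rangle-|h|^2/2+1}\,\mathbb E_J\big[e^{\langle g,X\rangle-|g|^2/2}\mid X\big]+\mathbb E_J\big[e^{L_T}\,\mathbb I[\Delta(T)>\delta]\mid X\big].
$$
By (A.3), the first conditional expectation on the right has mean at most one, and the second has mean at most $\mathbb P_J(\Delta(T)>\delta)\to0$. Finally, $e^{\langle h,X\rangle-|h|^2/2}\to0$ in probability as $|h|\to\infty$. Letting $J\to\infty$, then $\delta\to0$, and then $|h|\to\infty$ proves the claim. ∎

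To prove Theorem 3, take $\mu=\delta_1$, and put $r_t'=r_t(X-m)$ and $\kappa_t'=\sqrt J\,e^{(r_t')^2/2}\,\Gamma(\bar\Phi(r_t'))$. By (A.2),
$$
\sqrt J\,I_J(X;\gamma_m)/Z_J(X)=\mathbb E_J\big[\kappa_T'\,e^{L_T}\,\mathbb I[T\text{ regular}]\mid X\big]+o_P(1),
$$
and $\kappa'_T\le C$ for regular $T$. If $m\notin H$, the right-hand side is $o_P(1)$ by Lemma 4(ii). If $m\in H$, then $r_T'/r_T\to1$, and so $\kappa_T'-\kappa_T\to0$ in probability. By Lemma 4(i) and uniform integrability, the right-hand side equals $\bar\kappa_Je^L+o_P(1)$. Division by (A.8) for $P=\gamma$ completes the proof. ∎

### A.5. Proof of Theorem 4

It suffices to compare $Q$ with $\gamma$, since $P$ is itself an admissible choice of $Q$. Fix an orthonormal basis $(e_i)$ of $H$ and put $\xi_i=\langle e_i,G\rangle$. By martingale convergence, $Q$ is a limit in total variation of laws whose $\gamma$-densities depend on finitely many $\xi_i$. We may therefore assume that $dQ/d\gamma$ depends only on $\xi_1,\dots,\xi_{N_0}$.

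Let $N>N_0+1$. Obtain $G'$ from $G$ by replacing $\xi_1,\dots,\xi_N$ with independent copies $\xi_i'$. Write $Y_J(x)=\log FD_J^k(x;\gamma)$. Since $FD_J^k(G+h;\gamma)=FD_J^k(G;\gamma_{-h})$, Theorem 3 gives
$$
Y_J(G+h)-Y_J(G)\to-\langle h,G\rangle-|h|^2/2
$$
in probability, for each $h$ in the span of $e_1,\dots,e_N$. The law of $(G,G'-G)$ is absolutely continuous with respect to the product of $\gamma$ and the standard Gaussian measure on that span. By Fubini's theorem, we may thus substitute $h=G'-G$. This yields
$$
Y_J(G)=Y_J(G')+\tfrac12\sum_{i\le N}\big((\xi_i')^2-\xi_i^2\big)+o_P(1).
$$
By Theorem 1, $\log FD_J^k(G;P)=U_J+W+o_P(1)$, where
$$
U_J=Y_J(G')+\tfrac12\sum_{i\le N}(\xi_i')^2-\tfrac12\sum_{N_0<i\le N}\xi_i^2,\qquad
W=\log R(G;P)-\tfrac12\sum_{i\le N_0}\xi_i^2 .
$$

The variable $U_J$ is independent of $(\xi_1,\dots,\xi_{N_0})$, so reweighting by $dQ/d\gamma$ does not change its law. Its last sum is a $\chi^2_{N-N_0}$ variable independent of the other terms. Hence $U_J$ has a density bounded by $C/\sqrt{N-N_0}$. For any $M>0$, the events $\{\log FD_J^k(G;P)\le z\}$ and $\{U_J\le z\}$ therefore differ with probability at most
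$$
\mathbb P(|W|>M)+C(M+1)/\sqrt{N-N_0}+o(1),
$$
uniformly in $z$. The variable $W$ depends on neither $J$ nor $N$, so this bound can be made arbitrarily small. By absolute continuity, the same holds after reweighting. ∎

### A.6. Proof of Theorem 5

Halfspaces of $\mathbb R^J$ form a class of Vapnik–Červonenkis dimension $J+1$. The expected uniform deviation of an empirical measure over this class is therefore at most $C\sqrt{J/n}$, with $C$ an absolute constant (Vershynin [22], Section 8.3; see also Shorack and Wellner [20] for background). This deviation bounds the error of the halfspace depth. Integrating over $t$ gives, for any law $P_i$,
$$
I_{J_n}(X;P_{i,n})-I_{J_n}(X;P_i)=O_P\big(\sqrt{J_n/n}\big).\tag{A.10}
$$
By (A.1) and (4.2),
$$
\sqrt{J_n/n}=o_P\big(Z_{J_n}(G)/\sqrt{J_n}\big).\tag{A.11}
$$
Thus (A.8) remains valid with $P_{i,n}$ in place of $P_i$ on its left-hand side. The ratio of the two sample depths converges in probability to $R(X;P_1)/R(X;P_0)$.

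The computation (A.9), with $\rho_1$ bounded between $e^{\alpha+\ell\pm\varepsilon}\rho_0$, shows that the logarithm of this limit is within $\varepsilon$ of $\alpha+\ell(X)$. It is therefore within $2\varepsilon$ of $\log(\rho_1/\rho_0)(X)$.

Let $\Lambda$ be the posterior log-odds of class 1. The probability that $|\Lambda|>2\varepsilon$ and (4.1) disagrees with the Bayes rule tends to zero. The conditional excess risk of a disagreement is $\tanh(|\Lambda|/2)$, which is at most $\varepsilon$ when $|\Lambda|\le2\varepsilon$. ∎

### A.7. Proof of Theorem 6

A rule that is told the value of $S$ faces a Gaussian shift problem. Its smallest possible risk is $\mathbb E\bar\Phi(|m_1-m_0|/(2S))$, which is thus a lower bound for $e^*$. It remains to show that $e_n$ converges to this number. The case $m_0=m_1$ is trivial, so assume $m_0\ne m_1$.

By symmetry, it suffices to treat a new curve from class 0; we will see that ties have vanishing probability. Condition on its scale being $\sigma$. For almost every $\sigma$, we have $\mathbb P(S\ge\sigma)>0$. Write the curve as $m_0+\sigma X$ with $X\sim\gamma$, and put $m=(m_1-m_0)/\sigma$.

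*Part I: Choice of $\mu$*

Let $\beta=\sigma^2/S^2$, with $S$ having its unconditional law, and put $\psi(q)=\Gamma\big(\mathbb E\bar\Phi(\sqrt{\beta q})\big)$. Since $D(x(t);P_{i,t})=\mathbb E\bar\Phi(r_t(x-m_i)/S)$,
$$
I_J(m_0+\sigma X;P_1)-I_J(m_0+\sigma X;P_0)=\int\big(\psi(r_t^2-2L_t)-\psi(r_t^2)\big)\,dt=A_J^+-A_J^-.
$$
Here $r_t=r_t(X)$, $L_t$ is as in Section A.4, and $A_J^\pm$ are the integrals of the positive and negative parts of the integrand.

We have $\mathbb P(\beta\le1)>0$. If $\mathbb P(\beta<1)>0$, choose $b<1$ with $\mathbb P(\beta\le b)>0$. Otherwise put $b=1$. Let $\mu$ be the law of $\beta$, weighted by $\sqrt\beta$, restricted to $(0,b]$ and normalized. When $b=1$, this gives $\mu=\delta_1$, as Section A.1 requires.

Up to a factor bounded above and below, $-\psi'(q)$ equals $q^{-1/2}\,\mathbb E[\sqrt\beta e^{-\beta q/2}]$. For $q\ge1$ and $\beta>b$,
$$
\sqrt\beta\,e^{-\beta q/2}\le\sqrt\beta\,e^{-(\beta-b)/2}e^{-bq/2}\le C\int e^{-\beta'q/2}\mu(d\beta').
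$$
Consequently,
$$
c\le\frac{-\psi'(q)}{q^{-1/2}\int e^{-\beta' q/2}\mu(d\beta')}\le C\qquad\text{for }q\ge1.\tag{A.12}
$$

*Part II: The sign of the difference*

Put $\Theta=(e^{BL_T}-1)/B$, which has the sign of $L_T$. For regular designs, integrate the upper bound in (A.12) between $r_t^2-2L_t$ and $r_t^2$. For the other designs, use (A.2). This gives
$$
\sqrt J\,A_J^\pm/Z_J(X)\le C\,\mathbb E_J[\Theta_\pm\mid X]+o_P(1).\tag{A.13}
$$
For a lower bound, integrate only over the subinterval of length $2\min\{|L_t|,1\}$ adjacent to $r_t^2$. There $e^{-\beta' q/2}\ge e^{-1}w(X;t,\beta')$. For large $J$ we obtain
$$
\sqrt J\,A_J^\pm/Z_J(X)\ge c\,\mathbb E_J\big[\min\{(L_T)_\pm,1\}\;\mathbb I[c_0J\le r_T^2\le2J]\mid X\big].\tag{A.14}
$$

Let $L$ be as in Lemma 4(i) if $m\in H$, and put $L=-\infty$ otherwise. Then $L\ne0$ almost surely. By Lemmas 2(i) and 4, the right-hand side of (A.14) converges in probability to $c\min\{L_\pm,1\}$.

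For the sign opposite to that of $L$, the right-hand side of (A.13) tends to zero in probability. If $m\notin H$, this is Lemma 4(ii). If $m\in H$, it follows from Lemma 4(i) and the bound $\Theta_\pm\le(L_T)_\pm e^{|L_T|}$.

With probability tending to one, $A_J^+-A_J^-$ therefore has the sign of $L$ and modulus at least $c\min\{|L|,1\}\,Z_J(X)/\sqrt J$. By (A.10) and (A.11), the difference of the sample depths has the same strict sign, with probability tending to one. The conditional misclassification probability thus converges to
$$
\mathbb P(L>0)=\bar\Phi(|m|/2)=\bar\Phi\big(|m_1-m_0|/(2\sigma)\big).
$$
Bounded convergence in $\sigma$ completes the proof. ∎
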